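# Self-authenticating linear plants: Exploration, Detection, and Computation trade-offs under Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear plant can be protected from a man-in-the-middle who reads and rewrites both channels and never stops learning, when the controller's only advantage is that it knows the dynamics. We give a class of plants for which the answer is yes, assuming that Learning With Errors (LWE) is hard. These plants are of second order and of large dimension $M$. They have random gains, a trusted random initial state and exact state measurements, and their disturbance density is a Gaussian multiplied by a ripple of frequency $\omega$. The control law may use only the nominal model, and it needs no watermark. In a loop of bounded power run for $H\ll\omega^2/M^3$ steps, a test on the residuals catches every polynomial-time attacker one step after the readings first differ from the true state by more than $\tilde O(\sqrt H/(\omega M^{1/4}))$. For well-excited loops this tolerance is optimal among all detectors, up to the fourth root of a logarithm. The guarantee fails if the ripple is removed or if the attacker has unlimited computation. Finally, under the same hardness assumption and given a trusted initial segment, one linear phase sensor with secret polynomial gains protects any efficiently computable, exactly observed plant with additive white Gaussian noise.

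**Keywords:** Man-in-the-middle attack, Cyber-physical system, Learning With Errors

## 1. Introduction

In a man-in-the-middle (MITM) attack on a control loop, the attacker drives the plant with its own inputs and sends the controller readings that look normal. An attacker that knows the dynamics and holds both channels can do this perfectly. Khojasteh et al. (2021) and Rangi et al. (2021) therefore studied an attacker that must first learn the dynamics, facing a controller that already knows them.

In their results this advantage wears off. Rangi et al. (2021) consider a Gaussian linear plant and an attacker that simulates it from an estimate. They find that the deception time grows linearly with the exploration time, and that faster detection costs control energy. They leave open how to make the system secure, and how to handle attackers that move freely between exploring and exploiting.

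We show that knowledge of a linear plant can give one-step detection against all efficient attackers, even after very long exploration. The first result needs no cryptographic device, shared random sequence or watermark. The secret is the gain matrix, and the randomness is the process noise. Our results are as follows.

First, we consider a high-dimensional second-order linear plant whose disturbance density is proportional to $e^{-w^2/2}(1+\kappa\cos\omega w)$. The gain is a Gaussian perturbation of a public nominal value, the initial state is random and trusted, and the control law does not use the perturbation. We prove that an attacker who falsifies the state by more than a tolerance $\delta$, and survives one more step, yields an algorithm for LWE (Theorem 1). For a loop of bounded power and a horizon $H\ll\omega^2/M^3$, the tolerance is $\tilde O(\sqrt H/(\omega M^{1/4}))$. If $\omega$ is superpolynomial in $M$ and LWE is hard, no polynomial amount of exploration helps the attacker.

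Second, in well-excited loops a least-squares attack reaches this tolerance against every detector, up to the fourth root of a logarithm (Theorem 2). With Gaussian noise the same attack hides deviations $\omega$ times larger.

Third, the limit on computation is needed. In such loops an unbounded attacker hides a deviation of order one after $O(M^2\log(\omega M))$ steps (Theorem 3).

Finally, we treat exactly observed Gaussian plants of any dimension, including nonlinear ones and the plant of Rangi et al. (2021). Under LWE, and with a trusted initial segment, a linear sensor with secret gains whose output is an angle protects them even when the attacker knows the dynamics (Theorem 4).

The proofs are given in the appendices.

## 2. Related Work

Learning-based attacks were introduced by Khojasteh et al. (2021), and Rangi et al. (2021) is the closest work to ours. Ziemann and Sandberg (2020) design controllers that slow the attacker's learning. Rani and Franceschetti (2026) treat model-free defenders, which need a training time proportional to the attacker's. The guarantees in these works weaken as the attacker collects data.

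Dynamic watermarking (Satchidanandan and Kumar, 2017) requires the attacker not to see the control input, so it does not stop covert attacks on both channels (Smith, 2015). Moving targets (Weerakkody and Sinopoli, 2015) require a secret time-varying sequence at the plant. Message authentication and encrypted control (Wolleswinkel and Ferrari, 2026; Park and Kogiso, 2026) require a trusted processor there. We know of no earlier proof that a time-invariant linear plant, with none of these resources, resists all efficient MITM attacks.

Authentication from noisy linear equations goes back to Hopper and Blum (2001). Linearity makes MITM attacks the main difficulty (Gilbert et al., 2005), and the secure protocols of Kiltz et al. (2011) and Lyubashevsky and Masny (2013) use nonlinear digital operations. Kamel et al. (2018) obtain the errors from physical noise. Our proof uses the idea of Wegman and Carter (1981) that a hash covered by a fresh pad authenticates a message. Naor and Rothblum (2006) show that unbounded observers can learn to impersonate parties with short secrets, and Theorem 3 is in that spirit.

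LWE is due to Regev (2009). Ways to embed it in Gaussian data, by conditional and rejection sampling, come from Bruna et al. (2021) and Gupte et al. (2022). Diakonikolas et al. (2025) use finely discretized Gaussian noise to prove statistical-query lower bounds for regression. These results concern passive learning. Hardness of learning does not imply security, because a linear plant can sometimes be attacked without being learned (Example 1). Our new step turns an active forgery inside a feedback loop into an LWE algorithm.

## 3. Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\varphi$ for the standard Gaussian density. The letters $C,c$ denote positive absolute constants.

The plant is linear, time-invariant and of second order:
$$X_{k+1}=A_1X_k+A_2X_{k-1}+\tilde U_k+W_k,\qquad 0\le k<H. \tag{1}$$
Here $X_k\in\mathbb R^M$, and $\tilde U_k$ is the input that reaches the plant. Put $Z_k=(X_k,X_{k-1})$, $A=[A_1\ A_2]$ and $G_L=\sum_{k<L}Z_kZ_k^\top$. The initial state $Z_0\sim\mathcal N(0,I_{2M})$ is known to both parties.

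The coordinates of the disturbances are i.i.d. with the publicly known density
$$f(w)=\frac{\varphi(w)(1+\kappa\cos\omega w)}{1+\kappa e^{-\omega^2/2}},\qquad 0\le\kappa\le\tfrac12,\quad \omega\ge2. \tag{2}$$
The Gaussian case is $\kappa=0$. Integration by parts shows that the distribution function of (2) is within $O(1/\omega)$ of the Gaussian one.

The gain is $A=\bar A+\rho\,\Xi$. The nominal value $\bar A$ and the scale $0<\rho\le1$ are public, and $\Xi$ has i.i.d. standard Gaussian entries. The variables $\Xi$, $Z_0$ and $\{W_k\}$ are independent, and probabilities are taken over all of them.

The controller receives readings $Y_k$, with $Y_{-1}=X_{-1}$ and $Y_0=X_0$. It computes $U_k$ from the readings up to time $k$ by any randomized law that does not depend on $\Xi$. Some such restriction is needed, since the law $U_k=-AZ_k$ would publish $A$. The controller's *detector* knows $A$, and an alarm stops the system.

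All algorithms are randomized and possibly non-uniform, and they read and write finitely many digits of the signals. As is customary for LWE with real samples, we describe reductions with exact real numbers. Keeping polynomially many digits changes the probabilities by exponentially small amounts.

**Definition 1.** Let $\beta=1/(30\sqrt n)$, and let $s$ be uniform on $\{0,1\}^n$. An LWE sample is a pair
$$\big(a,\ \langle s,a\rangle/q+e \bmod 1\big),$$
with $a$ uniform on $\{0,\dots,q-1\}^n$ and $e\sim\mathcal N(0,\beta^2)$. Let $\mathrm{Adv}_{n,q}(T)$ be the largest advantage with which a time-$T$ algorithm distinguishes independent samples, all with the same $s$, from uniform pairs.

**Assumption 1 (LWE).** For $q=2^{\lceil\sqrt n\rceil}$ and every polynomial $T$, the advantage $\mathrm{Adv}_{n,q}(T(n))$ is negligible, meaning that it decays faster than every inverse polynomial.

This is the standard LWE assumption with binary secrets. It is supported by reductions from worst-case lattice problems (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018).

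## 4. Learning-based Attacks

At time $k$ the attacker has seen $X_{-1},\dots,X_k$ and $U_0,\dots,U_k$. It chooses $\tilde U_k$, observes $X_{k+1}$, and then chooses $Y_{k+1}$. It knows everything about the system except $\Xi$.

We place no limit on its input power or on the form of its readings. It may explore for $L$ steps and then hijack the plant, alternate between the two, or do both at once. Since an alarm ends the run, we may assume that the attacker always acts as if no alarm has occurred.

Put $\hat Z_k=(Y_k,Y_{k-1})$, $\Delta_k=Y_k-X_k$ and $D_k=(\Delta_k,\Delta_{k-1})$. The controller's residual is
$$R_k=Y_{k+1}-A\hat Z_k-U_k=W_k+g_k-AD_k, \tag{3}$$
where $g_k=\Delta_{k+1}+\tilde U_k-U_k$ is known to the attacker.

**Example 1.** Suppose that the initial state were $Z_0=0$. The attacker could apply $\tilde U_k=-U_k$ and report $Y_k=-X_k$, which is a reflection attack in the sense of Ueda and Blevins (2024). Then $R_k=-W_k$, so the attack is invisible, however hard $A$ is to learn. In our model the readings begin at a true random state. Any attack must pass through a first pair $(Y_k,Y_{k-1})$ whose newer entry is false and whose older entry is nearly true. The proof catches the attacker at that pair.

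### 4.1 Performance Measures

**Definition 2.** The false alarm probability $P_{\rm FA}$ is the probability of an alarm by time $H$ when there is no attack. For $\delta>0$, let $\tau=\min\{k:\|\Delta_k\|>\delta\}$. The deception probability is
$$P_{\rm Dec}(\delta)=\mathbb P\big(\tau<H\text{ and there is no alarm up to time }\tau+1\big).$$

Outside this event, the absence of an alarm up to time $k+1\le H$ certifies that every reading up to time $k$ is within $\delta$ of the true state. The controller can then check safety and cost directly from its readings.

**Definition 3.** For $K\ge1$, the loop is $(K,\epsilon)$-excited at time $L$ if, without an attack, $(L/K)I\preceq G_L\preceq KL\,I$ with probability at least $1-\epsilon$.

### 4.2 Main results

The detector has two parameters, $t$ and $N$. It raises an alarm at time $k+1$ if
$$\Phi_k:=\frac1M\sum_{i=1}^M\cos(\omega R_{k,i})<\frac\kappa2-t\qquad\text{or}\qquad\Big\|\sum_{j\le k}\hat Z_j\hat Z_j^\top\Big\|>N. \tag{4}$$
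The first test looks for the ripple in the residual. The second bounds the reported energy.

**Theorem 1.** *Consider the system of Section 3 with $\kappa>0$. Let $0<\epsilon\le1/2$ and $N\ge\max\{H,\rho^{-2}\}$. Set*
$$t=\sqrt{\frac{2\log(H/\epsilon)}M},\qquad \delta=\frac{12}{\omega}\sqrt{\frac{tN}\kappa},$$
*and suppose that $t\le\kappa/16$. The detector (4) satisfies $P_{\rm FA}\le\epsilon+\mathbb P(\|G_H\|>N)$, where the last probability is taken without an attack. For every attack and control law of total running time $T$, and every integer $q\ge2$,*
$$P_{\rm Dec}(\delta)\le C\Big(\epsilon+\frac{M^{3/2}\sqrt N}{\omega}+\frac{M^2\sqrt H}{q}\Big)+M\,\mathrm{Adv}_{M,q}(T'). \tag{5}$$
*Here $T'$ is polynomial in $T$, $M$, $H$ and the bit length of the parameters.*

The modulus $q$ appears only in the analysis. Taking $q=2^{\lceil\sqrt M\rceil}$, with $\epsilon=1/M$ in (a) and $\epsilon=e^{-\sqrt M}$ in (b), gives the following.

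**Corollary 1.** *Under Assumption 1, fix $\kappa>0$ and let $M\to\infty$. Let $T$, $N\ge\max\{H,\rho^{-2}\}$ and the bit length of the parameters be polynomially bounded in $M$.*

*(a) If $N=o(\omega^2/M^3)$, then $P_{\rm Dec}(\delta)\to0$ for some*
$$\delta=O\big(\omega^{-1}\sqrt N\,(M^{-1}\log M)^{1/4}\big).$$

*(b) If $\omega$ is superpolynomial, for instance $\omega=M^{\log M}$, then $P_{\rm Dec}(\delta)$ is negligible for some negligible $\delta$.*

Within this range, exploration does not lengthen the detection delay, and the controller adds no probing signal.

The two lags in (1) play different roles in the proof. The ripple exposes $A_1X_k+A_2X_{k-1}$ modulo $2\pi/\omega$. Because $X_{k-1}$ contains process noise, the low-order digits of $A_2$ make the second term a pseudorandom pad. The attacker then learns no more than it would from a Gaussian plant. At the first forgery, $Y_{\tau-1}$ is still close to $X_{\tau-1}$, so the true and the reported trajectories have almost the same pad. A reduction can therefore check the forgery without knowing the LWE secret.

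The next theorem shows that the tolerance cannot be improved.

**Theorem 2.** *Suppose that the loop is $(K,\epsilon)$-excited at time $L$, and that $H\ge L+2$. There is a polynomial-time attack, which only eavesdrops until time $L$, such that every detector has*
$$P_{\rm Dec}(\delta)\ge1-P_{\rm FA}-2\epsilon-3e^{-M/4} \tag{6}$$
*for*
$$\delta=c\sqrt{\frac{\epsilon}{K^3}}\;\frac{\sqrt L}{\omega M^{1/4}}.$$
*If $\kappa=0$, the same holds with $\omega$ replaced by $1$.*

For fixed $\kappa,K,\epsilon$ and $N\asymp H\asymp L$, the tolerances in Theorems 1 and 2 differ by a factor $O((\log H)^{1/4})$. We next remove the limit on computation.

**Theorem 3.** *Let $\kappa>0$ and $\ell=\log(\omega KML)$. Suppose that the loop is $(K,\epsilon)$-excited at a time $L\ge CK^2M\ell/\kappa^2$, and that $H\ge L+2$. A computationally unbounded attacker achieves (6) against every detector for*
$$\delta=c\sqrt{\frac{\epsilon\kappa}K}\,\Big(\frac{L}{M^2\ell}\Big)^{1/4}.$$

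Theorem 1 relies on a special disturbance and on a large dimension. One extra linear sensor removes both requirements. Consider
$$X_{k+1}=F(X_k,\tilde U_k)+W_k,\qquad W_k\sim\mathcal N(0,I_M)\ \text{i.i.d.},$$
where $M\ge1$, $X_0$ is fixed, and $F$ is public and computable in polynomial time. Choose a block length $b$, and put $n=bM$ and $B_j=(X_{jb+1},\dots,X_{(j+1)b})\in\mathbb R^n$.

At the end of block $j\ge1$, the extra sensor emits the $n$ angles
$$O_j=\Lambda_1B_j+\Lambda_2B_{j-1}+\Theta_j \pmod{2\pi},\qquad\Theta_j\sim\mathcal N(0,I_n)\ \text{i.i.d.} \tag{7}$$
The fixed matrix $\Lambda=[\Lambda_1\ \Lambda_2]$ has i.i.d. $\mathcal N(0,\gamma^2)$ entries and is known only to the detector. For $b=1$, (7) is a time-invariant phase sensor with an echo.

The attacker sees all signals, chooses the inputs, and causally reports $B_j'$ and $O_j'$. The first block is trusted, so $B_0'=B_0$. An alarm is raised at the end of block $j$ if the average cosine of the coordinates of $O_j'-\Lambda_1B_j'-\Lambda_2B_{j-1}'$ is below $0.4$.

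**Theorem 4.** *In this setting let $\gamma\ge200n^{3/2}$. Over blocks $1,\dots,H$, the false alarm probability is at most $He^{-n/50}$. Suppose that the attack, the control law and the evaluations of $F$ take total time $T$. For every integer $q\ge2$, the probability that $\|B_j'-B_j\|>3/\gamma$ for some $j\le H$, with no alarm by the end of block $j$, is at most*
$$C\Big(He^{-n/50}+\frac{n^2\sqrt H}{q}+n\,\mathrm{Adv}_{n,q}(T')\Big)^{1/2}.$$
*Here $T'$ is polynomial in $T$, $n$, $H$ and the bit length of the parameters. Under Assumption 1, both probabilities are negligible when these quantities are polynomial in $n$.*

## 5. A Worked Example

Take the nominal deadbeat law $U_k=-\bar A\hat Z_k$, with $\rho=1/(40\sqrt M)$ and $\omega$ large. Without an attack, $X_{k+1}=\rho\Xi Z_k+W_k$. With probability at least $1-e^{-M}$ we have $\|\rho\Xi\|\le0.1$.

Let $\mathbf Z$ and $\mathbf W$ have columns $Z_k$ and $(W_{k-1},W_{k-2})$ for $k<L$, where $(W_{-1},W_{-2}):=Z_0$. Then $\|\mathbf Z-\mathbf W\|\le0.15\|\mathbf Z\|$. The even columns of $\mathbf W$ have independent centered sub-Gaussian entries of variance close to one, and so do the odd columns.

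Apply the usual singular value bound (Vershynin, 2018, Theorem 4.6.1) to each half. For $L\ge CM$, the singular values of $\mathbf W$ lie in $[0.9\sqrt L,\,1.1\sqrt L]$ with probability at least $1-Ce^{-M}$. Hence the loop is $(3,Ce^{-M})$-excited, and we may take $N=3H$ for $H\ge CM$.

Let $\omega=M^p$ for a fixed $p>2$. The table gives the number of steps needed to reach $P_{\rm Dec}(1)\ge1/2$ against the best detector with $P_{\rm FA}\le0.1$, as $M\to\infty$.

| Disturbance | Attacker | Steps |
|---|---|---|
| Gaussian | polynomial time | $O(M)$ |
| Rippled, fixed $\kappa>0$ | unbounded | $O(M^2\log M)$ |
| Rippled, fixed $\kappa>0$ | polynomial time | $O(\omega^2\sqrt M)$, and $\Omega(\omega^2/M^3)$ under Assumption 1 |

As $p$ grows, the distribution function of the disturbance approaches the Gaussian one, while the exploration that an efficient attacker needs exceeds any given power of $M$.

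## 6. Conclusions and Future Directions

Under LWE, the gain matrix of a suitable linear plant can authenticate the plant's own trajectory against every efficient MITM attacker. For well-excited loops in the range of Corollary 1(a), we found the size of the deviation that can be hidden, up to a logarithmic factor.

The results are asymptotic, and we have not optimized the constants. Both detectors use precise state measurements, and (4) needs $A$ to an accuracy finer than $1/\omega$. Neither detector prevents harmful inputs in the short interval before the alarm.

Three questions remain. We do not know whether a fully actuated first-order plant with noise (2) is secure without an extra sensor, since there the pad and the forged state can change together. It is open whether the horizon $\omega^2/M^3$ can be raised to $\omega^2\sqrt M$. It would also be useful to allow noisy or partial measurements of the state.

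## Appendix A. Proof of Theorem 1

For $\lambda\ge1$, define $a(x)=\lfloor q\lambda x\rfloor\bmod q$, applied coordinatewise to vectors. For $0\le\kappa'\le0.6$, define the density
$$p(x\mid\mu,\psi)=\frac{\varphi(x-\mu)\,\big(1+\kappa'\cos(\omega x-\psi)\big)}{1+\kappa'e^{-\omega^2/2}\cos(\omega\mu-\psi)}. \tag{8}$$

**Lemma 1.** *Suppose that $\kappa'=0$, or that $\omega$ is an odd multiple of $\pi\lambda$. If $x$ has density (8), then $a(x)$ is within total variation $Ce^{-\pi^2\lambda^2/2}$ of uniform, for all $\mu$ and $\psi$. The law of $x$ given $a(x)$ can be sampled in time polynomial in $\lambda$, $\log q$ and the number of digits used.*

*Proof.* The $j$-th Fourier coefficient of $\lambda x\bmod1$ has modulus at most
$$C\big(e^{-u^2/2}+\kappa'e^{-(u-\omega)^2/2}+\kappa'e^{-(u+\omega)^2/2}\big),\qquad u=2\pi j\lambda.$$
If $\kappa'\ne0$, the numbers $u\pm\omega$ are odd multiples of $\pi\lambda$. The sum over $j\neq0$ is therefore at most $Ce^{-\pi^2\lambda^2/2}$, and it bounds the distance of $\lambda x\bmod1$ from uniform. The value $a(x)$ records which of $q$ equal arcs contains this point.

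Each level set of $a$ is a union of intervals spaced $1/\lambda$ apart. To sample, choose an interval according to its mass under $\mathcal N(\mu,1)$, discarding the exponentially small tail. Draw from that Gaussian on the interval, and accept with probability $(1+\kappa'\cos(\omega x-\psi))/2\ge0.2$. Repeat on rejection. ∎

**False alarms.** A coordinate $w$ of the disturbance satisfies
$$\mathbb E\cos\omega w=\frac{e^{-\omega^2/2}+\kappa(1+e^{-2\omega^2})/2}{1+\kappa e^{-\omega^2/2}}\ge\frac\kappa2. \tag{9}$$
Without an attack, $R_k=W_k$. By Hoeffding's inequality, each cosine test fails with probability at most $e^{-Mt^2/2}=\epsilon/H$. A union bound gives the claim on $P_{\rm FA}$.

**Parameters.** We may assume that $\omega\ge120M^{3/2}\sqrt N$, since otherwise (5) is trivial. From $M^{-1/2}\le t\le\kappa/16$ we get
$$\delta\le\frac1{40M^{3/2}}\le\frac t{40M},\qquad He^{-M/2}\le\epsilon. \tag{10}$$
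Choose $\lambda\in[\sqrt M,3\sqrt M]$ such that $\omega/(\pi\lambda)$ is an odd integer. This is possible because consecutive odd integers have ratio at most $3$. Put $\beta=1/(30\sqrt M)$ and $\kappa'=\kappa e^{2\pi^2\beta^2}$. Then $\kappa'\le0.6$ and $\kappa'/2\le\kappa/2+t$.

**Stopping.** We ignore the cosine alarms while running the system. We perform the transition from $k$ to $k+1$ only if $k<H$, $k\le\tau$ and $\|\sum_{j\le k}\hat Z_j\hat Z_j^\top\|\le N$. Every performed transition has $\|\Delta_{k-1}\|\le\delta$. Summing over these transitions,
$$\Big\|\sum_kX_{k-1}X_{k-1}^\top\Big\|\le2N+2H\delta^2\le4N. \tag{11}$$

Let $\mathcal E$ be the event that transition $\tau$ is performed and $\Phi_\tau\ge\kappa/2-t$. Then $P_{\rm Dec}(\delta)\le\mathbb P(\mathcal E)$. We now change the experiment in steps, keeping the attacker and the control law fixed.

**Step 1: planting a secret.** Let $A'$ have the prior law of $A$, and let $S$ be independent and uniform on $\{0,1\}^{M\times M}$. Run the system with
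$$A=A'+\frac{2\pi\lambda}{\omega}\,[\,0\ \ S\,].$$
Given $S$, this shifts the Gaussian prior by at most $6\pi M^{3/2}/\omega$ in Frobenius norm. Since $\rho^{-1}\le\sqrt N$, the cost in total variation is at most $CM^{3/2}\sqrt N/\omega$.

**Step 2: separating the ripple from its envelope.** Put $m_k=AZ_k+\tilde U_k$ and $m_k'=A'Z_k+\tilde U_k$. Replace each transition by the following one. Draw a fresh $e_k\sim\mathcal N(0,\beta^2I)$ and set
$$y_k=\lambda SX_{k-1}+e_k \bmod 1,\qquad \psi_k=\omega m_k'+2\pi y_k \bmod 2\pi. \tag{12}$$
Then draw the coordinates of $X_{k+1}$ independently from $p(\cdot\mid m'_{k,i},\psi_{k,i})$.

We have $\psi_k=\omega m_k+2\pi e_k$ modulo $2\pi$. Averaging over $e_k$ turns $\kappa'$ into $\kappa$. The new density of a coordinate is therefore
$$\varphi(x-m'_{k,i})\,\big(1+\kappa\cos\omega(x-m_{k,i})\big)\,\big(1+O(e^{-\omega^2/2})\big),$$
uniformly in $x$. The old density is $f(x-m_{k,i})$, which has mean $m_{k,i}$.

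The ripple cancels in the ratio of the two densities. So the KL divergence of the old density from the new one is at most $(m_{k,i}-m'_{k,i})^2/2+Ce^{-\omega^2/2}$. By (11),
$$\sum_k\|m_k-m_k'\|^2\le\Big(\frac{2\pi\lambda}\omega\Big)^2\|S\|_F^2\cdot4N\le\frac{CM^3N}{\omega^2}.$$
By the chain rule and Pinsker's inequality, this step costs at most $CM^{3/2}\sqrt N/\omega$.

**Step 3: checking the forgery without $S$.** Put $\theta_k=\omega X_{k+1}-\psi_k\bmod2\pi$. By (3), with $W_k=X_{k+1}-m_k$,
$$\omega R_k=\theta_k+\omega(g_k-A'D_k)+\big[\,2\pi e_k-2\pi\lambda S\Delta_{k-1}\big]\pmod{2\pi}. \tag{13}$$
Define
$$\Phi_k'=\frac1M\sum_{i=1}^M\cos\big(\theta_{k,i}+\omega(g_k-A'D_k)_i\big).$$

By Gaussian concentration and (10), with probability at least $1-\epsilon$ we have $\|e_k\|\le2\beta\sqrt M$ for all $k<H$. The rows of $S$ have norm at most $\sqrt M$, and $\|\Delta_{\tau-1}\|\le\delta$. On this event,
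$$|\Phi_\tau-\Phi'_\tau|\le4\pi\beta+2\pi\lambda\sqrt M\,\delta\le0.42t+0.48t\le t.$$
This bound does not involve $\Delta_\tau$, which may be arbitrarily large.

Let $\mathcal E'$ be the event that transition $\tau$ is performed and $\Phi_\tau'\ge\kappa/2-2t$. Then $\mathbb P(\mathcal E)\le\mathbb P(\mathcal E')+\epsilon$. The event $\mathcal E'$ can be computed from $A'$, the $y_k$ and the signals.

**Step 4: embedding LWE samples.** Modulo integers, $\lambda X_{k-1}=(a(X_{k-1})+z)/q$ for some $z\in[0,1)^M$. Replace $y_k$ in (12) by
$$y_k=S\,a(X_{k-1})/q+e_k\bmod1.$$
Since $S$ has integer entries, this shifts the Gaussian $e_k$ by $Sz/q$, whose norm is at most $M^{3/2}/q$. The chain rule and Pinsker's inequality bound the cost by $CM^2\sqrt H/q$.

Next, generate each state $X_j$, including $X_{-1}$ and $X_0$, in two stages. First draw $a_j$ uniformly from $\{0,\dots,q-1\}^M$. Then draw $X_j$ from its prescribed law conditioned on $a(X_j)=a_j$. By Lemma 1 and (10), this costs at most $CHMe^{-\pi^2M/2}\le C\epsilon$.

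The experiment now uses $S$ only through the pairs
$$(a_{k-1},\ Sa_{k-1}/q+e_k\bmod1),$$
with one fresh pair for each $k$. Given these pairs, we can draw $A'$, run the experiment and decide $\mathcal E'$ in polynomial time.

**Step 5: removing the secret.** Replace the $y_k$ by independent uniform vectors, one coordinate $i$ at a time. Two consecutive experiments differ only in whether coordinate $i$ comes from LWE samples, whose secret is row $i$ of $S$. An algorithm can generate all the other coordinates itself. So $\mathbb P(\mathcal E')$ changes by at most $M\,\mathrm{Adv}_{M,q}(T')$ in total.

Now undo the two-stage sampling, at cost $C\epsilon$. Each $\psi_k$ is uniform and independent of the past. By (8), the pair $(X_{k+1,i},\theta_{k,i})$ has conditional density
$$\varphi(x-m'_{k,i})\,\frac{1+\kappa'\cos\theta}{2\pi}\,\big(1+O(e^{-\omega^2/2})\big).$$
Dropping the last factor costs $CHMe^{-\omega^2/2}\le CM^{3/2}\sqrt N/\omega$.

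In the resulting experiment, the plant has gain $A'$ and standard Gaussian noise. The $\theta_{k,i}$ are i.i.d. with $\mathbb Ee^{\mathrm i\theta_{k,i}}=\kappa'/2$, and they are independent of $A'$ and of all signals.

**Step 6: the Gaussian plant.** Condition on all signals up to $Y_{k+1}$, on the event that $\tau=k$ and transition $k$ is performed. This event is determined by those signals, and $g_k$ and $D_k$ are now fixed.

The attacker and the control law depend on $A'$ only through the observed states. The likelihood of $A'$ is therefore proportional to
$$\exp\Big(-\frac12\sum_{j\le k}\|X_{j+1}-A'Z_j-\tilde U_j\|^2\Big).$$
So the rows of $A'$ are conditionally independent Gaussians with precision $\Gamma=\rho^{-2}I+G_{k+1}$. The coordinates of $A'D_k$ are independent Gaussians of variance $v=D_k^\top\Gamma^{-1}D_k$.

Since $Z_j=\hat Z_j-D_j$, and $\|D_j\|^2\le2\delta^2$ for $j<k$,
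$$\|\Gamma\|\le3N+4N\delta^2+2\|D_k\|^2.$$
As $\|D_k\|>\delta$,
$$v\ge\frac{\delta^2}{3N+4N\delta^2+2\delta^2}\ge\frac{\delta^2}{4N},\qquad\text{and so}\qquad\frac{\omega^2v}2\ge\frac{16t}\kappa.$$

The $M$ terms of $\Phi_k'$ are conditionally independent and lie in $[-1,1]$. Each has mean at most
$$\frac{\kappa'}2e^{-\omega^2v/2}\le\frac\kappa2e^{-16t/\kappa}+t\le\frac\kappa2-3t,$$
where we used $1-e^{-u}\ge u/2$ on $[0,1]$. By Hoeffding's inequality, $\mathcal E'$ has conditional probability at most $e^{-Mt^2/2}\le\epsilon$. The events $\{\tau=k\}$ are disjoint, so $\mathbb P(\mathcal E')\le\epsilon$ in this last experiment. Adding the costs of Steps 1–5 gives (5). ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *Let $\sigma=1/\omega$, or $\sigma=1$ if $\kappa=0$. Suppose that eavesdropping until time $L\le H-2$ gives an estimate with $\mathbb P(\|\hat A-A\|>r)\le p$. Put $d^2=\epsilon\sigma^2\sqrt M/r^2$. Then there is an attack, efficient given $\hat A$, such that every detector has*
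$$P_{\rm Dec}(d/2)\ge1-P_{\rm FA}-\epsilon-p-e^{-M/4}.$$

*Proof.* Draw $\xi\sim\mathcal N(0,(d^2/M)I)$. Relay all signals except the following four:
$$\tilde U_L=U_L+\xi,\qquad Y_{L+1}=X_{L+1}-\xi,$$
$$\tilde U_{L+1}=U_{L+1}-\hat A_1\xi,\qquad\tilde U_{L+2}=U_{L+2}-\hat A_2\xi.$$
By the Chernoff bound, $\|\Delta_{L+1}\|=\|\xi\|>d/2$ except with probability $e^{-M/4}$.

By (3), $R_k=W_k$ for all $k$ except that
$$(R_{L+1},R_{L+2})=(W_{L+1},W_{L+2})+E\xi,\qquad E=\begin{bmatrix}A_1-\hat A_1\\A_2-\hat A_2\end{bmatrix}.$$
Everything that the detector sees is a function of $A$, $Z_0$, the residuals and the controller's random bits. It is enough to compare the laws of this pair, given $A$ and the signals up to time $L$.

The density $f$ is the convolution of a probability density with $\mathcal N(0,\sigma^2)$. For $\kappa=0$ and $\sigma=1$, it is that Gaussian itself. Otherwise put $\nu=1-\omega^{-2}\ge3/4$, and take the density proportional to
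$$e^{-w^2/(2\nu)}\big(1+\kappa e^{1/(2\nu)}\cos(\omega w/\nu)\big).$$
It is nonnegative because $\kappa e^{2/3}<1$. A Gaussian integral shows that its convolution with $\mathcal N(0,\omega^{-2})$ is $f$.

By data processing, the total variation is at most that between $\mathcal N(0,\sigma^2I+\Sigma)$ and $\mathcal N(0,\sigma^2I)$, where $\Sigma=(d^2/M)EE^\top$. Their KL divergence is at most $\|\Sigma\|_F^2/(4\sigma^4)$, since $x-\log(1+x)\le x^2/2$ for $x\ge0$.

If $\|\hat A-A\|\le r$, then $\|E\|^2\le2r^2$. As $E$ has rank at most $M$, we get $\|\Sigma\|_F\le2d^2r^2/\sqrt M=2\epsilon\sigma^2$. By Pinsker's inequality, the total variation is at most $\epsilon$. The attack thus triggers an alarm with probability at most $P_{\rm FA}+\epsilon+p$. ∎

To prove Theorem 2, let $\hat A$ be the least-squares estimate. When $G_L$ is invertible, $\hat A-A=QG_L^{-1}$ with $Q=\sum_{k<L}W_kZ_k^\top$.

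Since $f$ is even and $f\le2\varphi$, a coordinate $w$ of the disturbance satisfies
$$\mathbb Ee^{xw}=\mathbb E\cosh(xw)\le1+2(e^{x^2/2}-1)\le e^{x^2}.$$
For unit vectors $u$ and $v$, successive conditioning gives $\mathbb E\exp(x\,u^\top Qv-x^2v^\top G_Lv)\le1$. Markov's inequality, optimized over $x$, yields
$$\mathbb P\big(u^\top Qv>\sqrt{32KLM},\ G_L\preceq KL\,I\big)\le e^{-8M}.$$

Take $1/4$-nets of the two unit spheres. They contain at most $9^{3M}$ pairs, and $\|Q\|$ is at most twice the maximum of $u^\top Qv$ over these pairs. With Definition 3, we obtain
$$\|\hat A-A\|^2\le128K^3M/L$$
except with probability $\epsilon+e^{-M}$. Lemma 2 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Except with probability $e^{-M}$, every row of $A$ lies within $4\sqrt M$ of the same row of $\bar A$. Cover each of these balls by a fixed net of mesh $1/(\omega\sqrt{KL})$, with at most $e^{CM\ell}$ points. The attacker estimates row $i$ by the net point $\alpha$ that maximizes
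$$J_i(\alpha)=\frac1L\sum_{k<L}\cos\omega\big(X_{k+1,i}-U_{k,i}-\alpha^\top Z_k\big).$$

Condition on $A$. Let $h=(h_1,h_2)$ be row $i$ of $A$ minus $\alpha$, and write $\langle\cdot\rangle$ for the average over $k<L$. Put $\mu=\mathbb E\cos\omega w$, which is at least $\kappa/2$ by (9).

Since $f\ge\varphi/3$, its characteristic function at $x$ has modulus at most
$$\tfrac23+\tfrac13e^{-x^2/2}\le1-\min(x^2,1)/8.$$
The characteristic function of $W_k$ at $x\in\mathbb R^M$ therefore has modulus at most $1-\min(\|x\|^2,1)/9$. The same bound holds for $X_0$ and $X_{-1}$.

Put $u=C\sqrt{M\ell/L}$. Apply Azuma's inequality three times, conditioning on the past of $W_k$, of $X_k$ and of $X_{k-1}$ respectively. By a union bound, except with probability $e^{-M}$, all rows and net points satisfy
$$|J_i(\alpha)-\mu\langle\cos\omega h^\top Z_k\rangle|\le u, \tag{14}$$
$$\langle1-\cos\omega h^\top Z_k\rangle\ge\min(\omega^2\|h_1\|^2,1)/9-u, \tag{15}$$
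$$\langle1-\cos\omega h_2^\top X_{k-1}\rangle\ge\min(\omega^2\|h_2\|^2,1)/9-u. \tag{16}$$

Suppose also that $G_L\preceq KL\,I$. By (14), the net point nearest to the true row has $J_i\ge\mu-1/(2L)-u\ge\mu-2u$. Applying (14) to the maximizer gives
$$\langle1-\cos\omega h^\top Z_k\rangle\le6u/\kappa.$$

The hypothesis on $L$ makes $Ku/\kappa$ smaller than any required constant. Then (15) gives $\omega^2\|h_1\|^2\le63u/\kappa$. From $1-\cos(x-y)\le2(1-\cos x)+y^2$ we get
$$\langle1-\cos\omega h_2^\top X_{k-1}\rangle\le12u/\kappa+K\omega^2\|h_1\|^2\le75Ku/\kappa.$$
Now (16) gives $\omega^2\|h_2\|^2\le CKu/\kappa$. Summing over the rows,
$$\|\hat A-A\|^2\le\frac{CMKu}{\kappa\omega^2}$$
except with probability $\epsilon+2e^{-M}$. Lemma 2 applies with $d^2=c\,\epsilon\kappa/(Ku\sqrt M)$, which is the claim. ∎

## Appendix D. Proof of Theorem 4

Without an attack, each cosine has mean $e^{-1/2}>0.6$. Hoeffding's inequality and a union bound give the false alarm probability.

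For the second claim we may assume that $n\ge28$, since otherwise the bound is trivial. Put $\lambda=\sqrt n$, $\beta=1/(30\sqrt n)$, $\Delta_j=B_j'-B_j$ and $D_j=(\Delta_j,\Delta_{j-1})$. Let $\tau\ge1$ be the first block with $\|\Delta_j\|>3/\gamma$. Ignore earlier alarms, and let $\mathcal E$ be the event that $\tau\le H$ and the test at block $\tau$ is passed.

**Planting the secret.** Let $\Lambda'$ have the prior law of $\Lambda$, and let $S$ be independent and uniform on $\{0,1\}^{n\times n}$. Let $\mathbb P_1$ be the experiment with
$$\Lambda=\Lambda'+2\pi\lambda\,[\,0\ \ S\,].$$
Given $S$, the density of the original prior relative to the shifted one has second moment $\exp(4\pi^2\lambda^2\|S\|_F^2/\gamma^2)\le2$. The Cauchy–Schwarz inequality, averaged over $S$, gives $\mathbb P(\mathcal E)^2\le2\,\mathbb P_1(\mathcal E)$.

**Checking the forgery.** Split the sensor noise as $\Theta_j=\theta_j+2\pi e_j$, where $\theta_j$ and $e_j\sim\mathcal N(0,\beta^2I)$ are independent Gaussians. Then
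$$O_j=\Lambda_1'B_j+\Lambda_2'B_{j-1}+\theta_j+2\pi y_j,\qquad y_j=\lambda SB_{j-1}+e_j\bmod1.$$
Modulo $2\pi$, the tested vector is
$$\theta_j+O_j'-O_j-\Lambda'D_j+\big[\,2\pi e_j-2\pi\lambda S\Delta_{j-1}\big].$$

Except with probability $He^{-n/2}$, all $e_j$ have norm at most $2\beta\sqrt n$. Deleting the bracket at $j=\tau$ then changes the average cosine by at most
$$4\pi\beta+6\pi n/\gamma\le0.52/\sqrt n\le0.1.$$
Let $\mathcal E'$ be the event that $\tau\le H$ and the average without the bracket is at least $0.3$. Then $\mathbb P_1(\mathcal E)\le\mathbb P_1(\mathcal E')+He^{-n/2}$, and $\mathcal E'$ can be decided without $S$.

**Removing the secret.** Replace $y_j$ by $S\,a(B_{j-1})/q+e_j\bmod1$. As in Step 4 of Appendix A, this costs $Cn^2\sqrt H/q$.

Next draw a uniform vector $a_j$ for each block. Generate the states of the block in time order, each conditioned on its own $M$ coordinates of $a_j$. By Lemma 1 with $\kappa'=0$, this costs $CHne^{-\pi^2n/2}$.

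The experiment now uses $S$ only through LWE samples. Replace the $y_j$ by independent uniform vectors, at cost $n\,\mathrm{Adv}_{n,q}(T')$. Then undo the conditioning, at the same cost as before.

**The final experiment.** The $O_j$ are now independent and uniform. The signals are therefore independent of $\Lambda'$ and of the $\theta_j$. Given the signals, the coordinates of $\Lambda'D_\tau$ are independent Gaussians of variance $\gamma^2\|D_\tau\|^2>9$.

The $n$ cosines in $\mathcal E'$ are thus conditionally independent, and each has mean at most $e^{-9/2}<0.1$. By Hoeffding's inequality, $\mathcal E'$ has probability at most $e^{-n/50}$. Adding the costs and using $\mathbb P(\mathcal E)^2\le2\,\mathbb P_1(\mathcal E)$ proves the theorem. ∎
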